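\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{{\mathbb R}}
\newcommand{\val}{\mathrm{val}\:}

\title{\bf Strong duality in Lasserre's hierarchy without a ball constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lasserre's hierarchy attaches to a polynomial optimization problem (POP) a sequence of primal-dual pairs of
semidefinite programs. Josz and Henrion showed that these pairs have no duality gap when one of the constraints
describes a ball. The same is now known for every relaxation whose moment feasible set is bounded. In this note we
prove strong duality beyond that condition. If the linear inequalities define a polytope and the leading forms of
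the constraints satisfy a constraint qualification, there is no gap at any large order, and at no order at all
when every inequality has odd degree. Here the moment feasible set is always unbounded, and the POP may have no
interior point. In two or more variables, we also determine at each order exactly which strictly feasible families
of inequalities can replace the ball. Finally, we show that an Archimedean POP in two variables can have a duality
gap at every order.
\end{abstract}

\section{Introduction}

We study the polynomial optimization problem (POP)
\begin{equation}
\label{eq:pop}
\begin{array}{ll}
\inf_x & f(x) \\
\mathrm{s.t.} & g_i(x) \geq 0, \quad i=1,\ldots,m \\
& h_j(x) = 0, \quad j=1,\ldots,m'
\end{array}
\end{equation}
in $x\in\R^n$, where $f,g_i,h_j\in\R[x]$ and the constraints are nonconstant. Its feasibility set $K$ is supposed
to be nonempty. Lasserre's hierarchy \cite{lasserre} relaxes (\ref{eq:pop}) at each order $d$ by two mutually dual
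semidefinite programs (SDP), a moment problem $P_d$ and a sum-of-squares (SOS) problem $D_d$. The POP is
\emph{Archimedean} if some polynomial $\sigma_0+\sum_i\sigma_ig_i+\sum_jq_jh_j$, with $\sigma_i$ SOS, is
nonnegative only on a bounded set. Both SDP values then converge to the value of the POP. Our subject is whether
they agree at a finite order, as a primal-dual solver expects them to.

The known sufficient conditions are of two kinds. Those of the first kind make the cone of SOS certificates closed.
This happens when $K$ has an interior point \cite{lasserre,ps}, or when the relaxations are built modulo the full
vanishing ideal of $K$ \cite{marshall}; see also \cite{bm}. Those of the second kind make the feasible set of $P_d$
bounded. Josz and Henrion \cite{jh} obtained strong duality at all orders in this way, from a ball constraint
$R^2-\|x\|^2\geq0$. Henrion, Ibrahim and Magron \cite[Proposition 3.2 and Theorem 5.1]{him} obtain it, in a wider
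conic setting, at every order at which that feasible set is bounded. They check this hypothesis for the box
$1-x_j^2\geq0$, and they observe that it fails at every order for the box $1\pm x_j\geq0$.

For a POP that is only Archimedean, Schweighofer \cite[Example 4.9]{schweighofer} found a gap at the first order.
Baldi and Mourrain \cite[Section 2.1]{bm} noted that the moment value at order $d$ is at most the SOS value at
order $d+k$, for a fixed $k$. It has also been stated that the gap vanishes at all large orders
\cite[Section 2.2]{bk}. We will see that this last statement is incorrect.

Our conditions concern the constraints at infinity. A \emph{form} is a homogeneous polynomial, and $\bar g$ denotes
the leading form of $g$, that is, its homogeneous part of highest degree. We call an inequality \emph{even} or
\emph{odd} according to its degree. Let
\[
S:=\{u\in\R^n \: :\: \|u\|=1,\ \ \bar h_j(u)=0 \text{ for all } j,\ \ \bar g_i(u)\geq0 \text{ for all even } g_i\},
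\]
and let $S^+$ be the subset of $S$ where all these inequalities are strict. Leading forms sorted by parity were
used by Jacobi and Prestel \cite{jp} for the Archimedean property and by Netzer \cite{netzer} for stability. We
consider two alternative assumptions.

\begin{assumption}\label{empty}
The set $S$ is empty.
\end{assumption}

A ball constraint is the simplest way to meet Assumption \ref{empty}. In contrast, every point of $S$ produces a
recession direction of the feasible set of $P_d$, at every order. The next assumption forces $S$ to be nonempty,
so the results of \cite{jh,him} never apply under it.

\begin{assumption}\label{thick}
The inequalities of degree one define a bounded polyhedron, and every form vanishing on $S^+$ belongs to the ideal
generated by $\bar h_1,\ldots,\bar h_{m'}$.
\end{assumption}

Without equations, the second requirement just says that $S^+$ is nonempty. It also holds, for instance, when all
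inequalities are odd and each $\bar h_j$ is a product of two distinct variables, as with complementarity
constraints. It places no condition on the odd inequalities or on any lower order term, so $K$ may be very
degenerate.

This note proves three results. Theorem \ref{th:duality} gives strong duality at all large orders under either
assumption. It gives all orders under Assumption \ref{thick} when the inequalities are odd, and it contains the
theorem of \cite{jh}. Under Assumption \ref{empty} it amounts to a geometric test for the hypothesis of \cite{him},
whereas Assumption \ref{thick} needs a different argument. Theorem \ref{th:order} is a converse: it characterizes
at each order the families of inequalities which, like the ball, remove the gap whatever the remaining data.
Theorem \ref{th:all} shows that a strictly feasible family violating Assumption \ref{empty} is part of a single
Archimedean POP with a gap at \emph{every} order. For example, the relaxations of
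\begin{equation}
\label{eq:example}
\inf x_1 \quad\mathrm{s.t.}\quad 1\pm x_1\geq0,\quad 1\pm x_2\geq0,\quad -x_2^2\geq0,\quad x_1^3(1+x_2)\geq0
\end{equation}
have, for all $d\geq3$, the values
\begin{equation}
\label{eq:values}
\val D_d=\frac{-1}{(2d-3)(2d-5)}\;<\;\frac{-1}{(2d-1)(2d-3)}=\val P_d .
\end{equation}

\section{Proof of strong duality}

Put $g_0:=1$, which counts as even, and $d_i:=\lceil\frac12\deg g_i\rceil$. Let $\R[x]_k$ be the space of
polynomials of degree at most $k$. Let $I_k$ be the span of the products $qh_j$ of degree at most $k$, and let
\[
Q_k:=I_k+\Big\{\sum_{i=0}^m\sum_\nu g_i\,p_{i\nu}^2 \: :\: p_{i\nu}\in\R[x],\ \deg(g_i\,p_{i\nu}^2)\leq k\Big\},
\]
all sums being finite. For a convex cone $C\subset\R[x]_k$, write $C^*$ for the set of linear functionals on
$\R[x]_k$ that are nonnegative on $C$. Let $d_{\min}$ be the least $d\geq1$ such that all constraints lie in
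$\R[x]_{2d}$. For $d\geq d_{\min}$ and $f\in\R[x]_{2d}$, the relaxation of order $d$ is the pair
\[
(P_d) ~:~
\begin{array}{ll}
\inf_L & L(f) \\
\mathrm{s.t.} & L(1)=1,\ \ L\in Q_{2d}^*
\end{array}
\qquad
(D_d) ~:~
\begin{array}{ll}
\sup_z & z \\
\mathrm{s.t.} & f-z\in Q_{2d}.
\end{array}
\]
In the coordinates $y_\alpha=L(x^\alpha)$, and without equations, this is the SDP pair of \cite{jh}. The optimal
values satisfy $\val D_d\leq\val P_d<+\infty$, and \emph{strong duality} means that they are equal.

Two elementary facts are used throughout. The first is \emph{separation}: if $p$ is outside a convex cone $C$, some
nonzero $L\in C^*$ has $L(p)\leq0$. The second follows from the \emph{Cauchy--Schwarz inequality}: if
$L(gq^2)\geq0$ for all $q$ in a vector space $V$, and $L(gp^2)=0$ for some $p\in V$, then $L(gpq)=0$ for all
$q\in V$.

\begin{lemma}
\label{lem:unit}
Let $C\subset\R[x]_k$ be a convex cone containing $1$, such that $L(1)>0$ for every nonzero $L\in C^*$. Then for
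every $f\in\R[x]_k$,
\[
\sup\{z \: :\: f-z\in C\}=\inf\{L(f) \: :\: L\in C^*,\ L(1)=1\}.
\]
\end{lemma}

\begin{proof}
The inequality $\leq$ is clear. If $z$ exceeds the supremum, separation gives a nonzero $L\in C^*$ with
$L(f-z)\leq0$. Scaling it to $L(1)=1$ gives $L(f)\leq z$.
\end{proof}

Lemma \ref{lem:unit} is standard, and for $C=Q_{2d}$ its hypothesis is that of \cite{him}. We express this
hypothesis through the leading forms. Say that \emph{condition $(H_d)$} holds if
\begin{equation}
\label{eq:H}
-\|x\|^{2d}=\sum_{g_i\text{ even}}\sigma_i\,\bar g_i+\sum_j q_j\,\bar h_j
\end{equation}
for some SOS forms $\sigma_i$ and some forms $q_j$, each nonzero term having degree $2d$. This is one SDP
feasibility problem.

\begin{lemma}
\label{lem:H}
Condition $(H_d)$ implies $(H_{d+1})$, and it implies $L(1)>0$ for every nonzero $L\in Q_{2d}^*$. It holds for some
$d$ if and only if Assumption \ref{empty} holds.
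\end{lemma}

\begin{proof}
For the first claim, multiply (\ref{eq:H}) by $\|x\|^2$.

Let $L\in Q_{2d}^*$ with $L(1)=0$. If $a\in\R[x]_d$ and $L(a^2)=0$, then $L(aq)=0$ for all $q\in\R[x]_d$. When
$\deg a\leq d-2$, the choice $q=x_j^2a$ gives $L((x_ja)^2)=0$. Starting from $a=1$, we get $L(x^{2\alpha})=0$ for
$|\alpha|\leq d-1$, so $L$ vanishes on $\R[x]_{2d-1}$. By (\ref{eq:H}), $-\|x\|^{2d}\in Q_{2d}+\R[x]_{2d-1}$, whence
$L(\|x\|^{2d})\leq0$. Therefore $L(x^{2\alpha})=0$ for $|\alpha|=d$ as well, and $L=0$.

Evaluating (\ref{eq:H}) at a point of $S$ would give $-1\geq0$, so $(H_d)$ implies $S=\emptyset$. For the converse
we homogenize a certificate on the sphere, as in \cite{pv}. Putinar's theorem \cite{putinar} states that, for an
Archimedean system of constraints, every polynomial that is positive on the (possibly empty) solution set lies in
$Q_k$ for some $k$. The system defining $S$ is Archimedean. So if $S=\emptyset$, then
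\[
-1=\sum_{g_i\text{ even}}\bar g_i\sum_\nu p_{i\nu}^2+\sum_jq_j\bar h_j
\]
on the unit sphere, for some polynomials $p_{i\nu},q_j$. Average this identity over $\pm x$. Each $p_{i\nu}^2$ is
replaced by the sum of the squares of the even and odd parts of $p_{i\nu}$, and each $q_j$ by its part with the
parity of $\deg h_j$. A polynomial whose monomials all have degrees of the same parity agrees with a form on the
sphere. So we may assume that all $p_{i\nu},q_j$ are forms and that all terms have even degree. Multiply the terms
by powers of $\|x\|^2$ to bring them to a common degree $2d$. Then (\ref{eq:H}) holds on the sphere, hence
everywhere.
\end{proof}

We turn to Assumption \ref{thick}. Linear inequalities do not control the moments of degree $2d$, but they control
all the others.

\begin{lemma}
\label{lem:polytope}
Suppose that the inequalities of degree one define a bounded polyhedron. Let $L\in Q_{2d-1}^*$ and
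$b\in\R[x]_{d-1}$ satisfy $L(b^2)=0$. Then $L(bq)=0$ whenever $\deg(bq)\leq2d-1$. In particular, $L(1)=0$ implies
$L=0$.
\end{lemma}

\begin{proof}
By the Farkas lemma, there is $R>0$ such that each $R\pm x_j$ is a nonnegative combination of $1$ and the $g_i$ of
degree one. Hence $L((R\pm x_j)q^2)\geq0$ for all $q\in\R[x]_{d-1}$.

Let $a\in\R[x]_{d-1}$ with $L(a^2)=0$. The two numbers $L((R\pm x_j)a^2)$ are nonnegative with sum zero, so both
vanish. By Cauchy--Schwarz, $L((R\pm x_j)aq)=0$ for all $j$ and all $q\in\R[x]_{d-1}$. Thus $L(aq)=0$ for all
$q\in\R[x]_d$. If $\deg a\leq d-2$, this includes $L((x_ja)^2)=0$. By induction the argument applies to every
$a=bx^\beta$ of degree at most $d-1$. Each $bx^\gamma$ of degree at most $2d-1$ is the product of such an $a$ and a
monomial of degree at most $d$.
\end{proof}

For a given order $d\geq d_{\min}$, define $V_i:=\R[x]_{d-d_i}$ and
\[
C:=Q_{2d}\cap\R[x]_{2d-1},\qquad
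N:=\{p\in\R[x]_{2d-1} \: :\: L(p)=0\text{ for all }L\in C^*\}.
\]
Note that $C^*\subset Q_{2d-1}^*$. We will show that adding the subspace $N$ to $Q_{2d}$ makes this cone closed and
does not change the value of $D_d$.

\begin{lemma}
\label{lem:range}
Suppose that the inequalities of degree one define a bounded polyhedron. The implication
\begin{equation}
\label{eq:range}
g_i\,p^2\in N\quad\Longrightarrow\quad g_i\,p\,V_i\subset N
\end{equation}
holds at all orders if $i=0$ or if $g_i$ is odd. There is $d^*$, depending only on the constraints, such that it
holds for all $i$ at all orders $d\geq d^*$.
\end{lemma}

\begin{proof}
For odd $g_i$ we have $g_iq^2\in C$ for all $q\in V_i$, and (\ref{eq:range}) follows from Cauchy--Schwarz. For
$i=0$ it follows from Lemma \ref{lem:polytope}. For the other even $g_i$, consider
\[
J:=\bigcup_k J^{(k)},\qquad J^{(k)}:=\{p\in\R[x]_k \: :\: L(p)=0\text{ for all }L\in Q_k^*\}.
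\]
This is an increasing union of subspaces. If $q$ has degree $e$ and $L\in Q_{k+2e}^*$, then $p\mapsto L(q^2p)$
belongs to $Q_k^*$. Hence $q^2J\subset J$. Every polynomial is a difference of two squares, so $J$ is an ideal.
Moreover, by Cauchy--Schwarz, $g_ip^2\in J$ implies $g_ip\in J$.

Let $b_1,\ldots,b_r$ be a Gr\"obner basis of $J$ for a monomial order that refines the degree. Every $p\in J$ can
be written $\sum_l b_lq_l$ with $\deg(b_lq_l)\leq\deg p$. Choose $d^*\geq d_{\min}$ such that
$b_l^2\in J^{(2d^*-1)}$ for all $l$, and let $d\geq d^*$. Lemma \ref{lem:polytope}, applied to each $b_l$, gives
\[
J\cap\R[x]_{2d-1}\subset N.
\]
We also have $N\subset J^{(2d)}$, because elements of $Q_{2d}^*$ restrict to elements of $C^*$.

Now let $g_i$ be even and $g_ip^2\in N$. Then $\deg p\leq d-d_i-1$ and $g_ip\in J$. Consequently
$g_ipV_i\subset J\cap\R[x]_{2d-1}\subset N$.
\end{proof}

\begin{lemma}
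\label{lem:closed}
Under Assumption \ref{thick}, the cone $Q_{2d}+N$ is closed at every order at which (\ref{eq:range}) holds for
all $i$.
\end{lemma}

\begin{proof}
Let $W:=I_{2d}+N$, so that $Q_{2d}+N=Q_{2d}+W$. The subspace $I_{2d}\cap\R[x]_{2d-1}$ lies in $C$, hence in $N$.
Therefore $W\cap\R[x]_{2d-1}=N$. Define the subspaces $U_i:=\{p\in V_i : g_ipV_i\subset W\}$. We claim that, for
$p_{i\nu}\in V_i$,
\begin{equation}
\label{eq:saturated}
\sum_{i,\nu}g_i\,p_{i\nu}^2\in W\quad\Longrightarrow\quad p_{i\nu}\in U_i\ \text{ for all }i,\nu.
\end{equation}

Let $\hat p_{i\nu}$ be the homogeneous part of degree $d-d_i$ of $p_{i\nu}$. The part of degree $2d$ of the sum in
(\ref{eq:saturated}) is $\sum_{g_i\text{ even}}\sum_\nu\bar g_i\hat p_{i\nu}^2$. Since the sum is in $W$, this form
lies in the ideal of the $\bar h_j$, so it vanishes on $S^+$. For even $g_i$ the form $\bar g_i$ is positive on
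$S^+$, so $\hat p_{i\nu}$ vanishes there. By Assumption \ref{thick}, $\hat p_{i\nu}$ is a combination of the
$\bar h_j$, with multipliers that can be taken homogeneous. Thus for even $g_i$,
\[
p_{i\nu}=p'_{i\nu}+r_{i\nu},\qquad \deg p'_{i\nu}<d-d_i,\qquad r_{i\nu}\in I_{d-d_i}.
\]
For odd $g_i$ put $p'_{i\nu}:=p_{i\nu}$ and $r_{i\nu}:=0$. In both cases $g_ir_{i\nu}V_i\subset I_{2d}$ and
$g_i(p'_{i\nu})^2\in C$. It follows that
\[
\sum_{i,\nu}g_i(p'_{i\nu})^2\in W\cap\R[x]_{2d-1}=N.
\]
Every $L\in C^*$ vanishes on this sum and is nonnegative on its terms, so each term is in $N$. By
(\ref{eq:range}), $g_ip'_{i\nu}V_i\subset N$. This proves (\ref{eq:saturated}).

We finish with the usual closedness argument \cite{ps,marshall}. Choose a complement $V_i'$ of $U_i$ in $V_i$. If
$p=v+u$ with $v\in V_i'$ and $u\in U_i$, then $g_ip^2-g_iv^2=g_iu(2v+u)\in W$. So the image of $Q_{2d}$ in
$\R[x]_{2d}/W$ is the image, under a linear map, of the cone of tuples of positive semidefinite Gram matrices on
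$V_0',\ldots,V_m'$. By (\ref{eq:saturated}), this closed cone meets the kernel of the map only at zero. Its image
is therefore closed, and so is the preimage $Q_{2d}+W$ of that image in $\R[x]_{2d}$.
\end{proof}

\begin{theorem}
\label{th:duality}
Under Assumption \ref{empty} or Assumption \ref{thick}, there is an order $d^*$, depending only on the constraints,
such that $\val P_d=\val D_d$ for all $d\geq d^*$ and all $f\in\R[x]_{2d}$. Moreover:
\begin{itemize}
\item under Assumption \ref{empty}, any $d^*\geq d_{\min}$ satisfying $(H_{d^*})$ will do;
\item under Assumption \ref{thick}, $d^*=d_{\min}$ will do if $g_1,\ldots,g_m$ are all odd.
\end{itemize}
\end{theorem}

\begin{proof}
Under Assumption \ref{empty}, combine Lemmas \ref{lem:unit} and \ref{lem:H}.

Under Assumption \ref{thick}, Lemmas \ref{lem:range} and \ref{lem:closed} provide $d^*$, equal to $d_{\min}$ in the
odd case, such that $Q_{2d}+N$ is closed for $d\geq d^*$. We may assume that $v:=\val P_d$ is finite. Then
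$L(f-v)\geq0$ for every $L\in Q_{2d}^*$ with $L(1)>0$. The same holds when $L(1)=0$: add to $L$ a positive multiple
of the evaluation at a point of $K$, and let the multiple tend to zero. So $f-v$ lies in the closure of $Q_{2d}$,
and we can write
\[
f-v=s+p,\qquad s\in Q_{2d},\quad p\in N.
\]
By Lemma \ref{lem:polytope}, the cone $C$ satisfies the hypothesis of Lemma \ref{lem:unit}. Since $C^*$ vanishes at
$p$, that lemma gives $p+\epsilon\in C$ for every $\epsilon>0$. Hence $f-v+\epsilon\in Q_{2d}$, and
$\val D_d\geq v$.
\end{proof}

A ball constraint has leading form $-\|x\|^2$, so it satisfies $(H_1)$ and we recover the theorem of \cite{jh}.
For a case outside both kinds of earlier conditions, minimize $x_2$ subject to $1\pm x_1\geq0$, $1\pm x_2\geq0$ and
$\pm x_2^3\geq0$. For $d\geq3$ we have $-x_2^4\in Q_{2d}$, so every feasible $L$ has $L(x_2)=0$. The optimal set of
$P_d$ is thus its whole feasible set, which is unbounded. Also $x_2\notin Q_{2d}$, because every element of
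$Q_{2d}$ is bounded below on the box by a multiple of $-|x_2|^3$. So $Q_{2d}$ is not closed, and neither SDP is
strictly feasible. Theorem \ref{th:duality} nevertheless gives strong duality at all orders.

\section{Proof of the converse}

In this section $n\geq2$, and $G$ is a finite family of nonconstant polynomials which is \emph{strictly feasible}:
all its members are positive at some point. We write $S(G)$ and $Q_k(G)$ for the objects defined by the
inequalities $g\geq0$, $g\in G$, alone. Let $G\subset\R[x]_{2d}$. We say that $G$ \emph{closes the gap at order
$d$} if $\val P_d=\val D_d$ for every feasible POP with data in $\R[x]_{2d}$ whose inequalities include $G$. In
these terms, the theorem of \cite{jh} says that a ball closes the gap at all orders.

The relaxations are invariant under affine changes of coordinates, so we assume that $g(0)>0$ for all $g\in G$.

\begin{theorem}
\label{th:order}
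The family $G$ closes the gap at an order $d\geq2$ if and only if it satisfies $(H_d)$. It closes the gap at order
$1$ if and only if every nonzero matrix in
\[
\mathcal B:=\{B\succeq0 \: :\: \mathrm{trace}(B\,\nabla^2g)\geq0\text{ for all }g\in G\}
\]
is positive definite.
\end{theorem}

\begin{proof}
\emph{Orders $d\geq2$.} Condition $(H_d)$ is preserved when constraints are added, so it is sufficient by Theorem
\ref{th:duality}. Suppose that it fails. Separating $-\|x\|^{2d}$ from the cone of right-hand sides of (\ref{eq:H})
gives a nonzero functional $\ell$ on forms of degree $2d$. Extend it by zero on $\R[x]_{2d-1}$. Then
$\ell\in Q_{2d}(G)^*$. Moreover $\ell(\|x\|^{2d})>0$, since otherwise $\ell=0$ as in the proof of Lemma
\ref{lem:H}.

Let $\mu$ be the uniform probability measure on a ball centered at $0$ on which all $g\in G$ are positive. Put
\[
c:=\int\|x\|^{2d-2}d\mu>0,\qquad \rho:=\|x\|^{2d-2}-c .
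\]
The matrix $(\ell(\rho x_jx_k))_{j,k}$ is positive semidefinite with positive trace. After a rotation it is
diagonal, with $\ell(\rho x_2^2)>0$. Consider the POP with objective $f:=x_2\rho$ and constraints $G$ together with
\[
\rho\geq0,\qquad -(1+x_1)\rho\geq0,\qquad -(1-x_1)\rho\geq0 .
\]
Its feasibility set is the sphere $\rho=0$, which lies inside the ball. Every $L$ feasible for $P_d$ has
$L(\rho)=0$, hence $L(x_2\rho)=0$ by Cauchy--Schwarz. So $\val P_d=0$.

Let $z$ be feasible for $D_d$. The last two constraints have degree $2d-1$, so their multipliers are constants.
Thus
\[
f-z=s+\rho r,\qquad r=a+bx_1+\sum_\nu p_\nu^2,
\]
with $s\in Q_{2d}(G)$, $a,b\in\R$ and $p_\nu$ affine. Applying $\ell$ gives
$0=\ell(s)+\sum_\nu\ell(\rho p_\nu^2)$, where all terms are nonnegative. Hence no $p_\nu$ involves $x_2$, and
$\rho r$ is an even function of $x_2$.

We have $\int\rho\,d\mu=0$, and by symmetry $\int\rho x_j\,d\mu=0$ and $\int\rho x_jx_k\,d\mu=\kappa\delta_{jk}$.
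Here $n\kappa=\int\rho\,(\|x\|^2-c^{1/(d-1)})\,d\mu\geq0$, since the two factors have the same sign. Therefore
$\int\rho r\,d\mu\geq0$. Define
\[
L_\epsilon(p):=\int p\,d\mu+\epsilon\,\frac{\partial p}{\partial x_2}(0).
\]
For $g\in G\cup\{1\}$ the quadratic form $p\mapsto\int gp^2d\mu$ is positive definite. So
$L_\epsilon\in Q_{2d}(G)^*$ for some $\epsilon>0$ independent of $z$. Then
\[
-\epsilon c-z=L_\epsilon(f-z)=L_\epsilon(s)+\int\rho r\,d\mu\geq0,
\]
and $\val D_d\leq-\epsilon c<0$.

\emph{Order $1$, sufficiency.} Suppose that a feasible POP including $G$ has $\val D_1<z<v:=\val P_1$. Separation
gives a nonzero $\ell\in Q_2^*$ with $\ell(f-z)\leq0$. Since $z<v$, we must have $\ell(1)=0$. So $\ell$ vanishes on
$\R[x]_1$ and $\ell(f)\leq0$. The matrix $(\ell(x_jx_k))_{j,k}$ is a nonzero element of $\mathcal B$, hence
positive definite. Let $L$ be any functional satisfying the linear conditions $L(1)=1$, $L(g_i)\geq0$ and
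$L(I_2)=0$. For large $\lambda$, the functional $L+\lambda\ell$ is feasible for $P_1$, so $L(f)\geq v$. By linear
programming duality, $f-v$ is a nonnegative combination of $g_0,\ldots,g_m$ modulo $I_2$. Thus $f-v\in Q_2$, a
contradiction.

\emph{Order $1$, necessity.} Let $B\in\mathcal B$ be nonzero and singular. After a rotation it is diagonal, with
$B_{11}>0=B_{22}$. Minimize $x_1x_2$ subject to $G$ and $-x_2^2\geq0$. The origin is feasible and $\val P_1=0$. A
feasible $z$ for $D_1$ satisfies
\[
x_1x_2-z=\sigma_0+\sum_{g\in G}\lambda_g\,g-\lambda x_2^2
\]
with $\sigma_0$ SOS and $\lambda_g,\lambda\geq0$. Applying $p\mapsto\mathrm{trace}(B\,\nabla^2p)$ shows that
$\sigma_0$ does not involve $x_1$. The coefficient of $x_1x_2$ then gives $1\leq c_1\sum_g\lambda_g$, and
evaluation at $0$ gives $-z\geq c_2\sum_g\lambda_g$, with $c_1,c_2>0$ independent of $z$ and of the multipliers.
So $\val D_1\leq-c_2/c_1<0$.
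\end{proof}

The first order is a true exception. In the plane, take $G=\{1\pm x_1x_2,\ 1\pm(x_1^2-x_2^2)\}$. Its leading forms
are traceless, so $(H_1)$ fails, but $\mathcal B$ consists of multiples of the identity. Condition $(H_2)$ follows
from $\|x\|^4=(x_1^2-x_2^2)^2+4(x_1x_2)^2$. So this family closes the gap at all orders.

When $G$ is a box given by linear inequalities, the POP built above for $d\geq2$ satisfies Assumption \ref{thick}
and has a gap at order $d$. Hence the restriction to large orders in Theorem \ref{th:duality} cannot be dropped
once a single even inequality is present.

That POP changes with $d$. To find one POP that works for all orders, we use a univariate problem whose relaxations
can be solved exactly. Let $\epsilon_k:=1/(4k^2-1)$ for $k\geq1$.

\begin{lemma}
\label{lem:cheb}
For each $k\geq1$ there are $p\in\R[t]_{k-1}$ and $q\in\R[t]_k$ such that
\begin{equation}
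\label{eq:pell}
1+t/\epsilon_k=t^3p^2+(1-t)q^2 .
\end{equation}
There is also a probability measure $\mu_k$ on $[-1,1]$, with $k+1$ atoms, such that $\int t\,d\mu_k=-\epsilon_k$
and $\int t^3r^2\,d\mu_k\geq0$ for all $r\in\R[t]_{k-1}$.
\end{lemma}

We claim no novelty for Lemma \ref{lem:cheb}. Through $t=1-x^2$ it is a variant of Henrion's solution of Stengle's
example \cite{henrion}. The trigonometric argument is close to \cite[Section 4]{hs}, and the same values appear
numerically in \cite[Section 3.1]{bk}. We include a proof because we need the location of the atoms.

\medskip
\begin{proof}
Let $\chi(t):=T_k(1-2t)$, where $T_k$ is the Chebyshev polynomial, so that $\chi(\sin^2\theta)=\cos2k\theta$. Put
\[
q:=\chi-2t\chi',\qquad p:=-\frac{(1-t)\chi'+2k^2\chi}{kt}.
\]
Here $p$ is a polynomial, since $\chi(0)=1$ and $\chi'(0)=-2k^2$. For $t=\sin^2\theta$ we have
$k\sin2k\theta=-\chi'(t)\sin\theta\cos\theta$, and therefore
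\[
E(\theta):=e^{2\mathrm{i}k\theta}(\cos\theta-2\mathrm{i}k\sin\theta)=q(t)\cos\theta+\mathrm{i}\,p(t)\sin^3\theta .
\]
Taking squared moduli gives (\ref{eq:pell}).

As $\theta$ goes from $0$ to $\pi/2$, the argument of $E$ goes continuously from $0$ to $(2k-1)\pi/2$. So there are
points $0<\tau_1<\cdots<\tau_{2k-1}=1$ such that $(1-t)q$ vanishes at $\tau_j$ for odd $j$, and $p$ vanishes at
$\tau_j$ for even $j$. The roots of $T_k$ lie in $(-1,1)$, so $T_k'(3)/T_k(3)>k/4$ and
$q(-1)=T_k(3)-4T_k'(3)<0$. As $q(0)=1$, the polynomial $q$ has a further root $\tau_0\in(-1,0)$.

For $0\leq j\leq2k-1$ let $\lambda_j:=\prod_{l\neq j}(\tau_j-\tau_l)^{-1}$. These divided difference weights are
positive for odd $j$ and negative for even $j$. They satisfy $\sum_j\lambda_jr(\tau_j)=0$ whenever
$\deg r\leq2k-2$. Let $\mu$ put the positive mass $\lambda_j/\tau_j^3$ at $\tau_j$, for $j=0$ and for odd $j$. For
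$r\in\R[t]_{k-1}$,
\[
\int t^3r^2\,d\mu=-\sum_{j\geq2\text{ even}}\lambda_j\,r(\tau_j)^2\geq0,
\]
with equality for $r=p$. So the right-hand side of (\ref{eq:pell}) has integral zero, and we obtain $\mu_k$ by
normalizing $\mu$.
\end{proof}

We also let $\mu_0$ be the Dirac measure at $-1$ and put $\epsilon_0:=1$. The sequence $(\epsilon_k)_{k\geq0}$ is
strictly decreasing.

\begin{theorem}
\label{th:all}
If $S(G)$ is empty, then $G$ closes the gap at all large orders. Otherwise there is a feasible Archimedean POP,
with a linear objective and with constraints $G$ and three inequalities of degree at most four, such that
$\val D_d<\val P_d$ for every $d\geq d_{\min}$.
\end{theorem}

\begin{proof}
The first statement follows from Lemma \ref{lem:H} and Theorem \ref{th:order}. Suppose that $S(G)$ is nonempty, and
write $x=(t,w)$ with $w\in\R^{n-1}$. After a rotation and a dilation, $(1,0)\in S(G)$ and $g(t,0)>0$ for all
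$g\in G$ and $t\in[-1,1]$. We minimize $t$ subject to $G$ and
\[
1-t\geq0,\qquad -\|w\|^2\geq0,\qquad g_m:=t^3(1+w_1)\geq0 .
\]
Then $K=[0,1]\times\{0\}$ and $d_{\min}\geq2$. Measures on $[-1,1]$ are regarded as measures on the $t$-axis.

\emph{The POP is Archimedean.} Let $Q:=\bigcup_kQ_k$. It contains $-w_1^2$, and hence
\[
5+3t=(1-t)(1+2t)^2+4g_m+(2-t^3w_1)^2-t^6w_1^2\in Q.
\]
With $a:=5+3t$ and $b:=3-3t$ we get $8ab=a^2b+b^2a\in Q$. So $Q$ contains $ab-\|w\|^2$, which is nonnegative only
on a bounded set.

\emph{The moment value.} Let $L$ be feasible for $P_d$. Then $L(w_1^2r^2)=0$ for $r\in\R[x]_{d-1}$. By
Cauchy--Schwarz, $L(w_1r)=0$ for $r\in\R[x]_{2d-1}$. So $L(t^3p^2)=L(g_mp^2)\geq0$ for $\deg p\leq d-2$, and
(\ref{eq:pell}) with $k=d-1$ gives $L(t)\geq-\epsilon_{d-1}$. Integration against $\mu_{d-1}$ is feasible for
$P_d$. Hence
\begin{equation}
\label{eq:primal}
\val P_d=-\epsilon_{d-1}.
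\end{equation}

\emph{The SOS value.} Let $z$ be feasible for $D_d$, say
\begin{equation}
\label{eq:cert}
t-z=\sum_{i=0}^m\sigma_ig_i,\qquad \sigma_i=\sum_\nu p_{i\nu}^2,\qquad \deg p_{i\nu}\leq d-d_i,
\end{equation}
and put $\Delta:=-\epsilon_{d-1}-z\geq0$. Below, $c_1,c_2,\gamma$ are positive constants that may depend on $d$ and
$G$, but not on $z$ or on the $\sigma_i$.

Let $s_i\geq0$ be the sum over $\nu$ of the squared coefficients of $t^{d-d_i}$ in $p_{i\nu}$. Let $a_i$ and $b_i$
be the coefficients of $t^{2d_i}$ and $t^{2d_i-1}w_1$ in $g_i$, with $b_0:=0$. All $a_i$ are nonnegative, because
$(1,0)\in S(G)$ and the three added constraints have $a_i=0$. The coefficient of $t^{2d}$ in (\ref{eq:cert}) gives
$\sum_ia_is_i=0$. So whenever $a_i\neq0$, no $p_{i\nu}$ contains the monomial $t^{d-d_i}$, and then $\sigma_i$
does not contain $t^{2(d-d_i)-1}w_1$. The coefficient of $t^{2d-1}w_1$ in (\ref{eq:cert}) therefore gives
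$\sum_ib_is_i=0$, that is,
\begin{equation}
\label{eq:top}
s_m=-\sum_{g_i\in G}b_is_i .
\end{equation}

Integrate (\ref{eq:cert}) against $\mu_{d-1}$. The left-hand side gives $\Delta$, and every term on the right is
nonnegative. Since $\mu_{d-1}$ has $d$ atoms, the quadratic form $p\mapsto\int g_ip^2d\mu_{d-1}$ is positive
definite on $\R[t]_{d-1}$ for each $g_i\in G$. So each of the corresponding $s_i$ is at most a constant times
$\Delta$, and (\ref{eq:top}) gives
\[
s_m\leq c_1\Delta .
\]

Next, let $\mu'$ be a convex combination of $\mu_{d-2}$ and the Lebesgue measure on $[0,1]$. Give the latter a
positive weight so small that
\[
\gamma:=-\epsilon_{d-1}-\int t\,d\mu'>0 .
\]
The quadratic form $p\mapsto\int t^3p^2d\mu'$ is positive definite on $\R[t]_{d-3}$, which is $\{0\}$ if $d=2$. It
is therefore bounded below, by $-c_2$ say, on monic polynomials of degree $d-2$. By homogeneity,
$\int\sigma_mg_m\,d\mu'\geq-c_2s_m$. The other terms of (\ref{eq:cert}) are nonnegative on the support of $\mu'$.
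Integrating (\ref{eq:cert}) against $\mu'$ thus gives
\[
\Delta-\gamma\geq-c_2s_m\geq-c_1c_2\Delta .
\]
We conclude that $\val P_d-\val D_d\geq\gamma/(1+c_1c_2)>0$.
\end{proof}

It remains to prove (\ref{eq:values}). POP (\ref{eq:example}) is the one above with $(t,w)=(x_1,x_2)$ and
$G=\{1+t,\,1\pm w\}$. These polynomials are nonnegative on $[-1,1]\times\{0\}$, which is enough for
(\ref{eq:primal}) and (\ref{eq:top}). They are affine, so their $b_i$ vanish and $s_m=0$. Integrating
(\ref{eq:cert}) against $\mu_{d-2}$ gives $\val D_d\leq-\epsilon_{d-2}<\val P_d$ for all $d\geq2$. For $d\geq3$,
Lemmas \ref{lem:unit} and \ref{lem:polytope} applied to $Q_{2d-1}$ give the matching bound
\[
\val D_d\;\geq\;\inf\{L(t) \: :\: L\in Q_{2d-1}^*,\ L(1)=1\}\;\geq\;\val P_{d-1}=-\epsilon_{d-2}.
\]

\section{Conclusion}

A ball constraint removes the duality gap because of its leading form. A strictly feasible family of inequalities
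does the same at large orders exactly when its even leading forms have no common nonnegative direction, and at a
given order $d\geq2$ exactly when it satisfies $(H_d)$. Neither the Archimedean property nor linear bounds on the
variables are a substitute.

Linear bounds do suffice under a constraint qualification at infinity. For a POP with bounds on all variables and
without equations, a gap can persist at large orders only if $S$ is nonempty and $S^+$ is empty. POP
(\ref{eq:example}) shows that it can indeed persist in that case. Our threshold under Assumption \ref{thick} comes
from a Gr\"obner basis of the ideal $J$, and we have no explicit bound on it when even inequalities are present.

\end{document}
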